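# Mining Frequent Itemsets from Lightly Randomized Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized response is considered far less accurate than score perturbation for private frequent pattern mining. That comparison charges it for publishing the randomized records. We ask what happens when a trusted curator keeps those records and publishes only the miner's answer.

Let $U$ be a family of itemsets of length $\ell$. Replace each of the $n$ records by a uniformly random one with probability $p=\tilde\Theta(16^\ell k/(\epsilon^2 n))$, where $n$ is large enough that $p\le 1/2$. We prove that the exact top-$k$ list of the resulting data, with its exact counts and with ties broken in a fixed order, is $(\epsilon,\delta)$-differentially private. After an affine correction of the counts, its error is $\tilde O(4^\ell\sqrt k/(\epsilon n))$. The tildes hide only powers of $\log(|U|/\delta)$.

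For constant $\ell$ and small $\delta$, this error is worst-case optimal among all private algorithms, up to those logarithms. Amplification by shuffling gives the same randomizer an error exponential in the number of items.

## Top-*k* Frequent Pattern Mining (FPM)

**Notation.**

- A record is a set of items from $\{1,\dots,m\}$, also viewed as a vector in $\{0,1\}^m$.
- $U$ is any family of itemsets of size exactly $\ell\ge1$, and $1\le k\le |U|$.
- For a list of records $Y$, $c_Y(u)$ is the number of records that contain $u$. For a single record $x$ we write $c_x$.
- The data set $T$ has $n$ records. Its frequencies are $q(u)=c_T(u)/n$, and $q_k$ is the $k$-th largest of them.
- For $s\in\mathbb R^U$, $\mathrm{Top}_k(s)$ is the ordered list of the $k$ pairs $(u,s(u))$ with the highest scores. Ties are broken by a fixed order on $U$. The $k$-th highest score is $s_{(k)}$.

An exact miner returns $\mathrm{Top}_k(c_T)$.

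## Need for a second look at randomized response

Bhaskar, Laxman, Smith and Thakurta [BLST10] add noise to the score of every pattern, select the top $k$, and report frequencies with fresh noise. Their error is $O(k\log|U|/(\epsilon n))$. In their experiments this is much better than the randomized response scheme of [AH05].

The two methods protect different things. Score perturbation trusts a curator and protects a list of $k$ patterns. Randomized response is calibrated to protect the entire randomized data set.

**Question.** How much randomization is needed if only the output of the exact miner is published?

### Example of what can go wrong

Suppose that only about $N\ll n$ records are replaced by random ones.

- Almost every record survives unchanged, so the randomized data set is not private.
- A short output need not be private either. Suppose all records but Alice's have $m/2$ items, and we publish the total number of items. The noise in this total is $O(\sqrt{Nm})$. When $m\gg N$, it reveals whether her record is empty or full.

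A positive answer therefore has to use the structure of top-$k$ mining.

## This work

- **Privacy.** Replacing $N=\tilde O(16^\ell k/\epsilon^2)$ records on average makes the exact miner's output $(\epsilon,\delta)$-differentially private (Theorem 1). The miner is called once, and no further noise is added.
- **Utility.** For $n\ge 2N$ the error is $\tilde O(4^\ell\sqrt k/(\epsilon n))$ (Theorem 2). For small $\delta$, the rate $\sqrt k/(\epsilon n)$ cannot be improved in the worst case (Proposition 4).
- **Limits.** The $1/n$ rate of the frequency estimates is lost if $\delta=0$. For $\ell\ge2$ it is also lost if bits are flipped independently. An exponential dependence on $\ell$ is necessary for this algorithm (Proposition 3).

The results are asymptotic. The constants are large, and we make no experimental claim.

## Differential Privacy

Write $X\approx_{\epsilon,\delta}X'$ if
$$\Pr[X\in E]\le e^\epsilon\Pr[X'\in E]+\delta$$
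for every event $E$, and the same holds with $X$ and $X'$ exchanged. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\mathcal A(T)\approx_{\epsilon,\delta}\mathcal A(T')$ whenever $T$ and $T'$ differ in one record [DMNS06, DKM+06]. Throughout, $0<\epsilon\le1$.

## Related work

- **Randomized response** for FPM is studied in [RH02, EGS03, AH05]. Our randomizer is the gamma-diagonal matrix (DET-GD) of [AH05] on binary attributes, run at a much lower rate. When the randomized records are published, the error of selection decays only as $n^{-1/2}$ and grows polynomially with $m$, already for $k=\ell=1$ [Ull18].
- **Shuffling.** The closest amplification result is the privacy blanket of [BBGN19], from which we take the idea of conditioning on which records were replaced. On our domain it needs about $2^m\log(1/\delta)/\epsilon^2$ replacements, giving error of order at least $2^{m/2}/(\epsilon n)$. Every robust shuffle protocol for selection needs $n=\Omega(\sqrt m)$ [CU21]. For constant $\ell$, our dependence on $m$ is polylogarithmic.
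- **Score perturbation with $\delta>0$** attains error $O(\sqrt{k\log(1/\delta)}\,\log|U|/(\epsilon n))$ [DR19, CLN+23], with nearly matching lower bounds [BU17, SU17]. We do not improve that bound. We show that randomized response attains it up to $4^\ell$ and logarithms.
- **Calls to exact solvers.** The algorithm of [NRW19] adds randomly weighted records and calls an exact optimizer. One call releases one optimizer, without its value.
- **Noiseless privacy** [BBG+11] asks when randomness in the data protects exact answers. Lemma 4 below is a result of this type for top-$k$ mining. It complements the attack of [BU17] on data sets with fewer than about $k\log m$ random records.

Ideas borrowed for individual lemmas are credited where they are used.

## Approximate utility for FPM

We use the criterion of [BLST10]. An output is $(\gamma,\eta)$-useful if it has three properties.

- *(Soundness)* Every listed pattern has $q(u)\ge q_k-\gamma$.
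- *(Completeness)* Every pattern with $q(u)>q_k+\gamma$ is listed.
- *(Precision)* Every reported frequency has error at most $\eta$.

## Record replacement-based algorithm

The algorithm has one parameter $N$. Let $p=N/n$.

1. Independently for each record of $T$, with probability $p$, replace it by a uniform element of $\{0,1\}^m$. Call the result $\tilde T$, and keep it secret.
2. Run an exact miner on $\tilde T$ and publish $\mathrm{Top}_k(c_{\tilde T})$.

Anyone can convert a published count into a frequency estimate:
$$\hat q(u)=\frac{c_{\tilde T}(u)/n-p2^{-\ell}}{1-p}.$$
This is the same increasing function for all patterns, so it preserves the ranking.

### Details of the algorithm

How many records must be replaced? For $0<\delta<1$, set
$$\Lambda=\lceil\ln(9|U|/\delta)\rceil,\qquad K=21(k+\Lambda),\qquad M=2^\ell K,$$
$$B=\lceil32M\ln(4M)\rceil,\qquad R=\lceil200\Lambda/\epsilon^2\rceil,\qquad N_1=BR,$$
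$$W=\max\{2\sqrt{N_1\Lambda}+1,\ 24\cdot2^\ell\Lambda^3\},\qquad N_0=\lceil4^{\ell+2}W^2\Lambda\rceil .$$
Let $N^*=2(N_0+N_1)+1$.

Since $k\le|U|$, we have $\ln(4M)=O(\ell+\Lambda)$. Hence $N_1=O(\ell2^\ell(k+\Lambda)\Lambda^2/\epsilon^2)$ and $W^2=O(4^\ell(k+\Lambda^3)\Lambda^3/\epsilon^2)$. Therefore
$$N^*=O\!\left(\frac{16^\ell\,(k+\Lambda^3)\,\Lambda^4}{\epsilon^2}\right),$$
which does not depend on $n$.

## Analysis (Privacy)

**Theorem 1 (Privacy).** *If $N^*\le N\le n$, the algorithm is $(\epsilon,\delta)$-differentially private.*

- **Naive analysis.** Hide Alice's record among random records equal to it. This needs $N\ge2^m$.
- **Our analysis.** Split the random records into two groups.
  - $N_0$ of them spread out the scores, so that at most $K$ patterns remain in contention (Lemma 3).
  - $N_1$ of them hide any record in the exact counts of any $K$ fixed patterns (Lemmas 1 and 2).

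Counts of overlapping itemsets are dependent, and the second group has only nearly linearly many records in $K$. We handle this with an entropy argument in place of a local limit theorem.

We use Bernstein's inequality in the following form. Suppose independent terms each lie within $b$ of their means and have total variance at most $V$. Then their sum deviates from its mean by $a$ or more with probability at most $2\exp(-a^2/(2V+2ba/3))$.

### Hiding a record in a fixed set of counts

**Lemma 1.** *Let $A\subseteq U$ with $|A|\le K$, and let $Y$ consist of $B$ independent uniform records. For all records $x,x'$, the vectors $(c_Y+c_x)|_A$ and $(c_Y+c_{x'})|_A$ are within total variation distance $1/2$.*

It is a standard fact that a short statistic reveals little about a typical input (see, for example, [Dru12]). Here a symmetry turns "typical" into "every".

*Proof.* We show this for a larger statistic, the full contingency tables. Let
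$$\psi(y)=\big(\mathbf 1[\,y|_u=a\,]\big)_{u\in A,\ a\in\{0,1\}^u}.$$
This vector has at most $M$ coordinates, and those of $c_y|_A$ are among them.

Let $y_0,\dots,y_B$ be independent and uniform, and put $V=\sum_{r=0}^B\psi(y_r)$. Let $P$ be the law of $V$, and let $P_x$ be its law given $y_0=x$. The records are independent and play symmetric roles, so
$$(B+1)\,I(y_0;V)\le I(y_0,\dots,y_B;V)\le H(V)\le M\ln(B+2).$$
Since $B+2\le(4M)^4$, the right side is at most $B/8$. Thus $I(y_0;V)\le1/8$.

Now $I(y_0;V)$ is the average of $\mathrm{KL}(P_x\|P)$ over $x$. For each $z\in\{0,1\}^m$ there is a permutation $\pi_z$ of the coordinates such that $\psi(y\oplus z)=\pi_z\psi(y)$ for all $y$. It preserves $P$ and carries $P_x$ to $P_{x\oplus z}$. Hence $\mathrm{KL}(P_x\|P)$ does not depend on $x$, and it is at most $1/8$ for every $x$.

By Pinsker's inequality, each $P_x$ is within distance $1/4$ of $P$. The triangle inequality finishes the proof. ∎

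**Lemma 2.** *Let $A\subseteq U$ with $|A|\le K$, and let $Z$ consist of $N_1$ independent uniform records. For all records $x,x'$,*
$$(c_Z+c_x)|_A\ \approx_{\epsilon,\,2e^{-\Lambda}}\ (c_Z+c_{x'})|_A .$$

The proof extracts fair coins as in Mineka's coupling [Min73], and then uses the binomial mechanism of [DKM+06].

*Proof.* Put $v=(c_x-c_{x'})|_A$. Split $Z$ into $R$ blocks of $B$ records, so that $c_Z|_A=S_1+\dots+S_R$ with the $S_j$ independent and of common law $\mu$. It suffices to compare this sum with its translate by $v$.

Let $\nu(z)=\min\{\mu(z),\mu(z+v)\}$. By Lemma 1, $\nu$ has total mass $\alpha\ge1/2$. Also
$$\tfrac12\nu(z)+\tfrac12\nu(z-v)\le\mu(z).$$
So each $S_j$ can be sampled as follows. With probability $\alpha$, draw a point from $\nu/\alpha$ and add $v$ to it if a fair coin shows heads. Otherwise draw from the normalized remainder of $\mu$.

Let $J$ be the number of blocks that toss a coin. Hoeffding's inequality gives $\Pr[J<R/4]\le e^{-R/8}\le e^{-\Lambda}$. Condition on everything except the coins, and assume $J\ge R/4$. The two vectors to be compared are now $z+Xv$ and $z+(X+1)v$, where $z$ is fixed and $X\sim\mathrm{Bin}(J,1/2)$.

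We have $\Pr[X=i]/\Pr[X+1=i]=(J-i+1)/i$. This ratio exceeds $e^\epsilon$ only if
$$i<\frac{J+1}{1+e^\epsilon}\le(J+1)\Big(\frac12-\frac\epsilon5\Big)\le\frac J2-\frac{\epsilon J}{10},$$
where the last step uses $\epsilon J\ge5$. By Hoeffding's inequality, $X$ falls in this range with probability at most $e^{-\epsilon^2J/50}\le e^{-\Lambda}$.

The reflection $i\mapsto J+1-i$ exchanges the laws of $X$ and $X+1$, which gives the other direction. Adding the probability that $J<R/4$ proves the lemma. ∎

### Few patterns remain in contention

**Lemma 3.** *Fix any $g\in\mathbb R^U$. Let $Y$ consist of $N_0$ independent uniform records, and put*
$$s=g+c_Y,\qquad A=\{u\in U:\ s(u)\ge s_{(k)}-W\}.$$
*Then $\Pr[|A|>K]\le2e^{-\Lambda}$.*

This is a statement in the spirit of the isolation lemmas [MVV87, BV06], with random records in place of independent weights. Any $\Lambda$ contenders can be promoted into the top $k+\Lambda$ at a small cost in likelihood. That list has few subsets, so there cannot be many contenders.

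*Proof.* Let $t=2^{\ell+2}W$ and $\theta=t/N_0$. Since $N_0\ge\Lambda t^2$ and $t\ge\Lambda$,
$$N_0\theta^2\le1/\Lambda\qquad\text{and}\qquad\theta\Lambda^2\le1 .\tag{1}$$

Let $\chi_u(y)=\prod_{i\in u}(2y_i-1)$. For uniform $y$, the functions $\chi_u$ with $u\in U$ are orthonormal and have mean zero. Since all patterns have the same size,
$$\mathbb E\big[\chi_u(y)\,\mathbf 1[w\subseteq y]\big]=2^{-\ell}\,\mathbf 1[u=w]\qquad(u,w\in U).\tag{2}$$

For $F\subseteq U$ with $|F|=\Lambda$, let $E_F$ be the set of lists $Y$ for which $F$ lies within the first $k+\Lambda$ patterns of the ranking by $g+c_Y$. There are at most $|U|^\Lambda\le e^{\Lambda^2}$ such sets $F$. Fix one.

*Step 1: promoting $F$.* Build $Y'$ from $Y$, independently for each record. Give the record at most one mark, each $u\in F$ having probability $\theta$. If the record is marked $u$ and has $\chi_u=-1$, flip the bit of the smallest item of $u$.

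A record marked $u$ becomes uniform on $\{\chi_u=1\}$. The records of $Y'$ are therefore independent, and each has density $1+\theta h$ with respect to the uniform law, where $h=\sum_{u\in F}\chi_u$.

For $w\in U$, let $\Delta(w)=c_{Y'}(w)-c_Y(w)$. This is a sum of $N_0$ independent terms in $\{-1,0,1\}$, each nonzero with probability at most $\theta\Lambda$. Its variance is at most $t\Lambda$, and by (2) its mean is $4W\cdot\mathbf 1[w\in F]$. Bernstein's inequality gives
$$\Pr\big[|\Delta(w)-\mathbb E\Delta(w)|\ge W\big]\le2\exp\Big(-\frac{W^2}{3t\Lambda}\Big)\le2e^{-2\Lambda^2},$$
using $W\ge24\cdot2^\ell\Lambda^3$. So, except with probability $e^{-\Lambda^2}$, all these deviations are smaller than $W$.

Suppose that they are, and that $F\subseteq A$. Under $g+c_{Y'}$, every member of $F$ scores more than $s_{(k)}+2W$. Every pattern outside $F$ and outside the old top $k$ scores less than $s_{(k)}+W$. Hence $Y'\in E_F$, and so
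$$\Pr[F\subseteq A]\le\Pr[Y'\in E_F]+e^{-\Lambda^2}.\tag{3}$$

*Step 2: the cost in likelihood.* The density of $Y'$ is $L=\prod_r(1+\theta h(y_r))$. Under the uniform law, $\mathbb Eh=0$ and $\mathbb Eh^2=\Lambda$. By (1), $|\Lambda\theta h|\le1$. Using $e^z\le1+z+z^2$ for $|z|\le1$, and (1) again,
$$\mathbb EL^\Lambda\le\big(\mathbb Ee^{\Lambda\theta h}\big)^{N_0}\le\exp(N_0\theta^2\Lambda^3)\le e^{\Lambda^2}.$$
Hölder's inequality now gives
$$\Pr[Y'\in E_F]\le e^{\Lambda}\,\Pr[Y\in E_F]^{1-1/\Lambda}.\tag{4}$$

*Step 3: counting.* Each list $Y$ belongs to at most $D=\binom{k+\Lambda}{\Lambda}$ of the sets $E_F$, so $\sum_F\Pr[Y\in E_F]\le D$. By Hölder's inequality over $F$,
$$\sum_F\Pr[Y\in E_F]^{1-1/\Lambda}\le\big(e^{\Lambda^2}\big)^{1/\Lambda}D^{1-1/\Lambda}\le e^\Lambda D .$$
Summing (3) over $F$ and applying (4),
$$\mathbb E\binom{|A|}{\Lambda}\le e^{2\Lambda}D+1\le2e^{2\Lambda}D .$$
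Finally, $\binom K\Lambda\ge21^\Lambda D\ge e^{3\Lambda}D$, so Markov's inequality completes the proof. ∎

### Combining the two groups

**Lemma 4.** *Fix any $g\in\mathbb R^U$. Let $Y$ and $Z$ consist of $N_0$ and $N_1$ uniform records, all independent. For all records $x,x'$,*
$$\mathrm{Top}_k(g+c_Y+c_Z+c_x)\ \approx_{\epsilon,\,8e^{-\Lambda}}\ \mathrm{Top}_k(g+c_Y+c_Z+c_{x'}).$$

*Proof.* Call the two outputs $O$ and $O'$. Define $s$ and $A$ as in Lemma 3. They do not depend on $Z$, $x$ or $x'$. Condition on a value of $Y$ for which $|A|\le K$.

Let $O_A$ and $O'_A$ be the outputs obtained when only the patterns of $A$ compete. They are the same function of $(c_Z+c_x)|_A$ and of $(c_Z+c_{x'})|_A$, respectively. By Lemma 2, $O_A\approx_{\epsilon,2e^{-\Lambda}}O'_A$.

By Hoeffding's inequality, except with probability $2|U|e^{-2\Lambda}\le e^{-\Lambda}$,
$$|c_Z(u)-2^{-\ell}N_1|\le\sqrt{N_1\Lambda}\qquad\text{for all }u\in U.$$
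In that case, adding $c_Z+c_x$ or $c_Z+c_{x'}$ changes the difference between any two scores by at most $2\sqrt{N_1\Lambda}+1\le W$. Every pattern outside $A$ then stays strictly below the top $k$ patterns of $s$. So $O=O_A$ and $O'=O'_A$.

For every event $E$ it follows that
$$\Pr[O\in E]\le e^\epsilon\Pr[O'_A\in E]+3e^{-\Lambda}\le e^\epsilon\Pr[O'\in E]+(3+e)e^{-\Lambda}.$$
By Lemma 3, removing the conditioning adds at most $2e^{-\Lambda}$, and $5+e<8$. The reverse inequality is symmetric. ∎

*Proof of Theorem 1.* Let $T$ and $T'$ differ in one position, where they hold $x$ and $x'$. Use the same set of replaced positions in both runs, and condition on that set. If the differing position is replaced, the two outputs have the same law.

The number of replacements among the other positions is binomial, with mean $N-p\ge2(N_0+N_1)$. By the Chernoff bound, it is below $N_0+N_1$ with probability at most $e^{-(N-p)/8}\le e^{-\Lambda}$.

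In the remaining case, let $Y$ be the first $N_0$ replacement records and $Z$ the next $N_1$. Condition on all further replacement records. Let $g$ be the count vector of those further records together with the surviving common records. Lemma 4 now applies, and the total additive term is at most $9e^{-\Lambda}\le\delta$. ∎

## Analysis (Performance)

**Theorem 2 (Utility).** *Let $N=N^*$, $n\ge2N$ and $\delta\le\rho<1$. With probability at least $1-\rho$, the published list with the estimates $\hat q$ is $(\gamma,\eta)$-useful, where*
$$\eta=\frac{4\sqrt{N\ln(2|U|/\rho)}}{n}=O\!\left(\frac{4^\ell\sqrt{k+\Lambda^3}\;\Lambda^{5/2}}{\epsilon n}\right)\qquad\text{and}\qquad\gamma=2\eta .$$

*Proof.* The count $c_{\tilde T}(u)$ is a sum of $n$ independent indicators. Each differs from a fixed value with probability at most $p$, so the total variance is at most $N$. The mean is $(1-p)c_T(u)+N2^{-\ell}$.

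Put $\lambda=\ln(2|U|/\rho)$, so that $\lambda\le\Lambda\le N$. By Bernstein's inequality and a union bound, with probability at least $1-\rho$ every count is within $2\sqrt{N\lambda}$ of its mean. Since $p\le1/2$, this gives $|\hat q(u)-q(u)|\le\eta$ for all $u\in U$, which is precision.

The $k$-th largest estimate is then within $\eta$ of $q_k$. A listed pattern has $\hat q(u)\ge q_k-\eta$, and so $q(u)\ge q_k-2\eta$. A pattern with $q(u)>q_k+2\eta$ has $\hat q(u)>q_k+\eta$, and so it is listed. ∎

**Take away:** For short itemsets, a trusted curator and $\delta>0$, randomized response is as accurate as score perturbation, up to logarithms.

## Limits of randomized response

In *bitwise* randomized response [RH02], each bit is flipped independently with probability $p<1/2$. The count of $u$ is estimated from the flipped bits $\tilde y_{ri}$ by
$$\hat c(u)=\sum_r\prod_{i\in u}\frac{\tilde y_{ri}-p}{1-2p},$$
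and $\mathrm{Top}_k(\hat c)$ is published.

**Proposition 3.** *In each case below, some frequency estimate has at least the stated variance on some data set.*

1. *Record replacement with $0<p<1$ that is $(\epsilon,0)$-private: variance $1/((e^\epsilon-1)^2n)$.*
2. *Bitwise randomized response that is $(1,1/2)$-private: variance $\min\{1/40,\,(40|U|n)^{-1/\ell}\}/n$.*
3. *Record replacement with $|U|=1$ and $p\le1/(2e)$ that is $(1,1/4)$-private: variance $2^{\ell}/(4n^2)$.*

*Proof.* Under record replacement, a record contains $u$ afterwards with probability $a=1-p+p2^{-\ell}$ if it did before, and with probability $a'=p2^{-\ell}$ if it did not.

(1) Let $u$ come first in the tie-breaking order. Compare $n$ copies of $u$ with the neighbor in which one copy is made empty. The first published pair is $(u,n)$ with probabilities $a^n$ and $a^{n-1}a'$. Privacy therefore forces $1-p\le(e^\epsilon-1)a'$.

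On $n$ empty records, the variance of $\hat q(u)$ is $a'(1-a')/(n(1-p)^2)$. The bound follows because $a'\le1/2$.

(2) Each factor in $\hat c$ is an unbiased estimate of a bit, with variance $\tau=p(1-p)/(1-2p)^2$. Put $\kappa=(1+\tau)^\ell-1\ge\tau$. On $n$ copies of $u$, the variance of $\hat c(u)/n$ is $\kappa/n$. If the claim fails, then $\kappa<1/40$ and $n\tau^\ell<1/(40|U|)$.

Consider the event that the top published value exceeds $1/2$, and apply Chebyshev's inequality. On $n$ empty records its probability is at most $4|U|n\tau^\ell\le0.1$. After one record is changed to $u$, its probability is at least $1-4(n\tau^\ell+\kappa)\ge0.8$. Since $0.8>0.1e+1/2$, privacy fails.

(3) On $n$ empty records, the published count is zero with probability $P_0=(1-a')^n\ge1-N2^{-\ell}$. After one record is changed to $u$, this probability is at most $pP_0$. Privacy gives $P_0\le P_0/2+1/4$, so $N\ge2^{\ell-1}$.

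On $n$ copies of $u$, the variance of $\hat q(u)$ is $a(1-a)/(n(1-p)^2)\ge p/(2n)=N/(2n^2)$. ∎

For example, fix a family of triples. Bitwise flipping then has standard deviation $\Omega(n^{-2/3})$ on some data set, whereas record replacement has error $\tilde O(1/n)$ on all of them.

## Conclusion

- This work:
  - For itemsets of constant length, $\tilde O(k/\epsilon^2)$ uniformly random records make the exact top-$k$ list and its exact counts $(\epsilon,\delta)$-differentially private.
  - Once $n\ge2N^*$, randomized response followed by one run of an exact miner has error $\tilde O(\sqrt k/(\epsilon n))$.
  - The advantage of score perturbation reported in [BLST10] persists when $\delta=0$, even if only the mined list and counts are published.
- Open Problem: Does the same amount of randomization protect $k$ itemset counts chosen adaptively by an analyst?

## References

- [AH05] S. Agrawal and J. R. Haritsa. A framework for high-accuracy privacy-preserving mining. *ICDE*, 2005.
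- [BBG+11] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman and A. Thakurta. Noiseless database privacy. *ASIACRYPT*, 2011.
- [BBGN19] B. Balle, J. Bell, A. Gascón and K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.
- [BLST10] R. Bhaskar, S. Laxman, A. Smith and A. Thakurta. Discovering frequent patterns in sensitive data. *KDD*, 2010.
- [BU17] M. Bafna and J. Ullman. The price of selection in differential privacy. *COLT*, 2017.
- [BV06] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
- [CLN+23] E. Cohen, X. Lyu, J. Nelson, T. Sarlós and U. Stemmer. Generalized private selection and testing with high confidence. *ITCS*, 2023.
- [CU21] A. Cheu and J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*, 2021.
- [DKM+06] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov and M. Naor. Our data, ourselves: privacy via distributed noise generation. *EUROCRYPT*, 2006.
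- [DMNS06] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- [DR19] D. Durfee and R. Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. *NeurIPS*, 2019.
- [Dru12] A. Drucker. New limits to classical and quantum instance compression. *FOCS*, 2012.
- [EGS03] A. Evfimievski, J. Gehrke and R. Srikant. Limiting privacy breaches in privacy preserving data mining. *PODS*, 2003.
- [Min73] J. Mineka. A criterion for tail events for sums of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 1973.
- [MVV87] K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- [NRW19] S. Neel, A. Roth and Z. S. Wu. How to use heuristics for differential privacy. *FOCS*, 2019.
- [RH02] S. Rizvi and J. R. Haritsa. Maintaining data privacy in association rule mining. *VLDB*, 2002.
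- [SU17] T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. *FOCS*, 2017.
- [Ull18] J. Ullman. Tight lower bounds for locally differentially private selection. arXiv:1802.02638, 2018.

## Appendix: A lower bound for all algorithms

The following is the known tracing argument [BU17, SU17]. It is included so that the optimality claim has explicit hypotheses.

**Proposition 4.** *For all $k$ and $\ell$ there is a family $U$ of $2k$ itemsets of size $\ell$ with the following property. Let $\delta\le\epsilon/(12\sqrt k)$ and $n\ge n_0=\lfloor k/(64\epsilon^2)\rfloor$. Suppose an $(\epsilon,\delta)$-private algorithm always lists $k$ patterns, and on every data set is sound and complete with probability at least $7/8$. Then $\gamma\ge\sqrt{n_0}/(32n)$.*

*Proof.* Pattern $i\le2k$ consists of item $i$ and a common core of $\ell-1$ further items. Take independent uniform signs $\xi_{ri}$. Record $r\le n_0$ contains the core and those items $i$ with $\xi_{ri}=1$. All other records are empty.

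Let $X_i=\sum_r\xi_{ri}$, so that pattern $i$ has count $(n_0+X_i)/2$. Let $\sigma_i=1$ if pattern $i$ is listed and $\sigma_i=-1$ otherwise. Put
$$G=\sum_i\sigma_iX_i,\qquad H=\sum_{j\le k}|X_{2j}-X_{2j-1}|.$$

Since $\sum_i\sigma_i=0$, soundness and completeness imply
$$G\ge\sum_i|X_i-X_{(k)}|-8k\gamma n\ge H-8k\gamma n.$$
In every case $G\ge H-2\sum_i|X_i|$. Khintchine's inequality gives $\mathbb EH\ge k\sqrt{n_0}$, and $\mathbb E|X_i|\le\sqrt{n_0}$. The failure probability is at most $1/8$ on each data set, so
$$\mathbb EG\ge k\sqrt{n_0}/2-8k\gamma n .$$

Now write $G=\sum_rG_r$ with $G_r=\sum_i\sigma_i\xi_{ri}$. If $\sigma$ were computed with record $r$ made empty, then $G_r$ would have mean zero and mean absolute value at most $\sqrt{2k}$. Apply privacy to the positive and negative parts of $G_r$, each of which is at most $2k$. This gives
$$\mathbb EG_r\le\sinh(\epsilon)\sqrt{2k}+4k\delta\le2\epsilon\sqrt k .$$
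Hence $\mathbb EG\le2n_0\epsilon\sqrt k\le k\sqrt{n_0}/4$. Comparing the two bounds on $\mathbb EG$ proves the claim. ∎
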